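# A Short Consistency Proof for Fuzzy Q-Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy Q-iteration solves deterministic, discounted optimal control problems approximately, by interpolating over the states and discretizing the actions. Buşoniu, Ernst, De Schutter, and Babuška stated that, for Lipschitz dynamics and rewards, its error vanishes as the resolution steps decrease, and is linear in these steps. We give a short proof that rests on one inequality, obtained by comparing the approximate and the optimal Q-function at two different states. The proof needs no error propagation theorem, no near-optimality bound, and no continuity property of the optimal Q-function. It gives the original linear bound with a constant that is no larger, and it gives consistency under weaker requirements. The constant in the original bound depends on the resolution, and an example shows that this cannot be avoided. The same inequality yields the best rates that hold with resolution-independent constants.

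*Key words:* approximate dynamic programming, fuzzy Q-iteration, consistency, error bounds.

## 1 Introduction

Dynamic programming (DP) characterizes optimal control through the Bellman equation. When the states or actions are continuous, this equation is usually replaced by a finite one. It is then important to know that the replacement is *consistent*, meaning that its solution approaches the true one under refinement.

For fuzzy Q-iteration, this is the subject of the main theorem of Buşoniu et al. [5, Theorem 4]. Let $\widehat Q$ be the Q-function to which the algorithm converges, $Q^*$ the optimal Q-function, and $\delta_x,\delta_u$ the state and action resolution steps. The theorem states, for synchronous and asynchronous updates, that $\widehat Q\to Q^*$ as $\delta_x,\delta_u\to0$, and that $\|\widehat Q-Q^*\|_\infty=\mathrm O(\delta_x)+\mathrm O(\delta_u)$.

We derive both conclusions by studying the largest difference between $\widehat Q$ and $Q^*$ at states that are at most $r$ apart. Interpolation adds a resolution step to $r$, the dynamics multiply the result by their Lipschitz constant, and discounting shrinks the difference. This gives a scalar recursion, from which the theorem follows directly.

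The linear rate needs a qualification. In [5], the O-notation hides the Lipschitz constant of the membership functions, which grows under refinement. We prove the linear bound with this same dependence, and we prove the limit without it. We do not prove a linear rate with resolution-independent constants in general, because that statement is false. We determine the correct rates instead.

Section 2 discusses earlier proofs and the origin of the ideas used here. Sections 3 and 4 fix the problem and the algorithm. Section 5 contains the proof, Section 6 shows on an example that the rates are sharp, and Section 7 closes the paper.

## 2 Related work

Consistency of fuzzy Q-iteration was first studied in [4], under a restriction on the Lipschitz constant of the dynamics. The argument in [5] drops this restriction. It estimates the error made in one iteration by expanding the membership functions, bounds all the iterates, and then applies an error propagation result from [3, Sec. 6.5.3]. The resulting estimate is valid, but does not by itself imply the limit (see Section 5.3).

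The shortest alternative known to us combines two separate results. The first bounds the error of a non-expansive approximation scheme by the error of approximating the optimal value function, as in Gordon [8] and Tsitsiklis and Van Roy [11]; see also Stachurski [10]. The second is a modulus of continuity for that value function. For expansive dynamics, such a modulus was given by Bernstein and Shimkin [1], who used it to analyze learning with kernel averaging. Harder and Peitz [9] gave sharp moduli for a fixed policy.

Our proof does the work of both results in one step. With zero resolution steps and $\widehat Q$ replaced by $Q^*$, Lemma 1 below is just the recursion for the modulus of continuity of $Q^*$. We observe that this recursion can absorb the approximation error at no extra cost, so that the first result becomes unnecessary. The same recursion also gives the explicit bound of [5].

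Comparing two functions at different points is a classical device, known as doubling of variables. It is used to analyze approximations of Hamilton–Jacobi equations in [6, 7], and we use an elementary form without penalty functions. Viewing averaging as a perturbation of the transitions goes back at least to [8]. The three regimes in Corollary 1, and the splitting of the sum that produces them, are known from the regularity theory of value functions [1, 9]. Our example adapts the saturated linear systems of [9, Proposition 3] and [12, Example 1].

## 3 Markov decision processes

A deterministic Markov decision process (MDP) is given by subsets $X$ and $U$ of Euclidean spaces, dynamics $f:X\times U\to X$, a bounded reward function $\rho:X\times U\to\mathbb R$, and a discount factor $\gamma\in[0,1)$. The value $Q^*(x,u)$ is the supremum of the discounted sums of rewards over the trajectories that start in $x$ with the action $u$.

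The only fact we take from DP theory [2] is that $Q^*$ is bounded and satisfies the Bellman equation:

$$Q^*(x,u)=\rho(x,u)+\gamma\sup_{v\in U}Q^*(f(x,u),v)\tag{1}$$

We also use the following elementary inequality for bounded functions $g,g'$:

$$\Big|\sup_v g(v)-\sup_v g'(v)\Big|\le\sup_v|g(v)-g'(v)|\tag{2}$$

## 4 Fuzzy Q-iteration

The approximator of [5] has cores $x_1,\dots,x_N\in X$, distinct discrete actions $u_1,\dots,u_M\in U$, and normalized membership functions (MFs) $\phi_1,\dots,\phi_N:X\to[0,1]$, with $\sum_i\phi_i(x)=1$ for all $x$. Let $j(u)$ be the index of the discrete action nearest to $u$, the smallest index being taken in case of a tie. A parameter $\theta\in\mathbb R^{N\times M}$ represents the Q-function:

$$[F(\theta)](x,u)=\sum_{i=1}^N\phi_i(x)\,\theta_{i,j(u)}\tag{3}$$

The update mapping $H$, denoted by $P\circ T\circ F$ in [5], is:

$$[H(\theta)]_{i,j}=\rho(x_i,u_j)+\gamma\sup_{v\in U}[F(\theta)](f(x_i,u_j),v)\tag{4}$$

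By (3), this supremum is a maximum over the $M$ discrete actions.

*Synchronous* fuzzy Q-iteration computes $\theta_{\ell+1}=H(\theta_\ell)$. An iteration of *asynchronous* fuzzy Q-iteration visits all the pairs $(i,j)$ in any order, each time overwriting $\theta_{i,j}$ with $[H(\theta)]_{i,j}$ for the current $\theta$.

In [5], the MFs also satisfy $\phi_i(x_i)=1$. Our upper bounds do not need this property.

## 5 Analysis of fuzzy Q-iteration

Section 5.1 recalls why the two algorithms have a common limit. Section 5.2 proves the consistency theorem. Section 5.3, which is not needed for that proof, examines the rate.

### 5.1 Convergence

The following standard argument [2, 5, 8] is included to keep the paper self-contained.

**Proposition 1 (Convergence)** *The mapping $H$ has a unique fixed point $\theta^*$, and $\|\theta^*\|_\infty\le\|\rho\|_\infty/(1-\gamma)$. Both algorithms converge to $\theta^*$ from any initial parameter.*

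*Proof:* By (2), and because (3) is a convex combination, $\|H(\theta)-H(\theta')\|_\infty\le\gamma\|\theta-\theta'\|_\infty$. The contraction principle gives $\theta^*$ and the convergence of the synchronous algorithm. The norm bound follows from $\|\theta^*\|_\infty\le\|\rho\|_\infty+\gamma\|\theta^*\|_\infty$.

If $\|\theta-\theta^*\|_\infty\le b$, then an asynchronous update preserves this inequality and makes the error of the updated entry at most $\gamma b$. Hence, after a full iteration, $\|\theta-\theta^*\|_\infty\le\gamma b$. □

From now on, $\widehat Q=F(\theta^*)$. Both algorithms enter the consistency proof only through the equation:

$$\theta^*_{i,j}=\rho(x_i,u_j)+\gamma\sup_{v\in U}\widehat Q(f(x_i,u_j),v)\tag{5}$$

### 5.2 Consistency

The resolution steps, assumed finite, are:

$$\delta_x=\sup_{x\in X}\min_i\|x-x_i\|_2,\qquad\delta_u=\sup_{u\in U}\min_j\|u-u_j\|_2$$

**Assumption 1 (Lipschitz continuity)** *The functions $f$ and $\rho$ are Lipschitz, with constants $L_f$ and $L_\rho$, with respect to the distance $\|x-y\|_2+\|u-v\|_2$ between $(x,u)$ and $(y,v)$.*

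**Requirement 1 (Locality)** *For a fixed constant $\nu>0$, $\phi_i(x)>0$ implies $\|x-x_i\|_2\le\nu\delta_x$.*

**Requirement 2 (Regularity)** *Each MF is Lipschitz with constant $L_\phi$, and at most $\kappa$ MFs are non-zero at any state.*

These conditions are Assumption 1 and Requirements 2 and 3 of [5], regrouped. Introduce the notation:

$$\delta=\nu\delta_x+\delta_u,\qquad\omega(t)=\min\{2\|\rho\|_\infty,\;L_\rho t\}$$

For $r\ge0$, define the *two-point error*:

$$E(r)=\sup\big\{|\widehat Q(x,u)-Q^*(y,u)|\;:\;x,y\in X,\ \|x-y\|_2\le r,\ u\in U\big\}\tag{6}$$

The function $E$ is bounded because $\widehat Q$ and $Q^*$ are, and $E(0)=\|\widehat Q-Q^*\|_\infty$.

**Lemma 1 (Two-point recursion)** *Under Assumption 1 and Requirement 1, for every $r\ge0$:*

$$E(r)\le\omega(r+\delta)+\gamma E\big(L_f(r+\delta)\big)\tag{7}$$

*Proof:* Take $x,y,u$ as in (6), let $j=j(u)$, and consider any $i$ with $\phi_i(x)>0$. Then $\|x_i-y\|_2+\|u_j-u\|_2\le r+\delta$. So, the rewards at $(x_i,u_j)$ and $(y,u)$ differ by at most $\omega(r+\delta)$, and the next states $x'=f(x_i,u_j)$ and $y'=f(y,u)$ are at most $L_f(r+\delta)$ apart. Subtracting (1) at $(y,u)$ from (5), and using (2):

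$$
\begin{aligned}
|\theta^*_{i,j}-Q^*(y,u)|&\le\omega(r+\delta)+\gamma\sup_v|\widehat Q(x',v)-Q^*(y',v)|\\
&\le\omega(r+\delta)+\gamma E\big(L_f(r+\delta)\big)
\end{aligned}
$$

Since $\widehat Q(x,u)$ is a convex combination of these numbers $\theta^*_{i,j}$, the same bound holds for $|\widehat Q(x,u)-Q^*(y,u)|$. □

**Theorem 1 (Consistency)** *Under Assumption 1 and Requirement 1, the limit of synchronous and asynchronous fuzzy Q-iteration satisfies:*

$$\|\widehat Q-Q^*\|_\infty\le\sum_{k=0}^\infty\gamma^k\,\omega\big((1+L_f+\dots+L_f^k)\,\delta\big)\tag{8}$$

*In particular, $\widehat Q\to Q^*$ uniformly as $\delta_x,\delta_u\to0$. If Requirement 2 also holds, then:*

$$\|\widehat Q-Q^*\|_\infty\le\frac{L_\rho+2\gamma\kappa L_\phi L_f\|\theta^*\|_\infty}{1-\gamma}\,(\nu\delta_x+\delta_u)\tag{9}$$

*This is $\mathrm O(\delta_x)+\mathrm O(\delta_u)$, with constants determined by the MDP, $\nu$, $\kappa$, and $L_\phi$.*

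*Proof:* Let $r_0=0$ and $r_{k+1}=L_f(r_k+\delta)$, so that $r_k+\delta=(1+L_f+\dots+L_f^k)\delta$. Applying (7) $n$ times gives:

$$E(0)\le\sum_{k=0}^{n-1}\gamma^k\omega(r_k+\delta)+\gamma^nE(r_n)$$

Because $E$ is bounded, letting $n\to\infty$ proves (8). The $k$th term of (8) tends to $0$ with $\delta$ and never exceeds $2\|\rho\|_\infty\gamma^k$. Therefore, the sum tends to $0$ as well.

Under Requirement 2, at most $2\kappa$ terms of (3) change between any two states. So, $\widehat Q$ is Lipschitz in $x$ with constant $K=2\kappa L_\phi\|\theta^*\|_\infty$, which gives $E(r)\le E(0)+Kr$. Now (7) at $r=0$ yields:

$$E(0)\le L_\rho\delta+\gamma E(0)+\gamma KL_f\delta$$

Rearranging gives (9). The last claim follows from the bound on $\|\theta^*\|_\infty$ in Proposition 1. □

For comparison, the estimate behind the O-notation in [5, Lemma 2 and Theorem 4] is:

$$\|\widehat Q-Q^*\|_\infty\le\frac{L_\rho+2\gamma\kappa L_\phi L_fB_\theta}{1-\gamma}\,(\kappa\nu\delta_x+\delta_u)\tag{10}$$

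where $B_\theta=\sup_\ell\|\theta_\ell\|_\infty$. Since $B_\theta\ge\|\theta^*\|_\infty$ and $\kappa\ge1$, (9) implies (10).

### 5.3 Rate of approximation

The constant $L_\phi$ cannot generally stay bounded under refinement. Suppose that $X$ is connected, that $N\ge2$, and that $\phi_i(x_i)=1$ for all $i$, as in [5]. The closed balls of radius $\delta_x$ around the cores cover $X$, so two of them intersect. The MF of one of these two cores falls from $1$ to $0$ over a distance of at most $2\delta_x$. Hence $L_\phi\ge1/(2\delta_x)$.

It follows that the right-hand sides of (9) and (10) are at least $\gamma\kappa\nu L_f\|\theta^*\|_\infty/(1-\gamma)$, however fine the resolution. This is why we derived the limit from (8), which does not contain $L_\phi$. That bound also gives rates. To state them, define (with $0^0=1$):

$$W(t)=\sum_{k=0}^\infty\gamma^k\min\{1,L_f^kt\}$$

**Corollary 1 (Rates)** *Under Assumption 1 and Requirement 1, and with $C=\max\{2\|\rho\|_\infty,L_\rho\}$:*

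$$\|\widehat Q-Q^*\|_\infty\le\frac{C}{1-\gamma}\,W(\delta)\tag{11}$$

*As $t\to0$, with constants that depend only on $\gamma$ and $L_f$:*

$$W(t)=\begin{cases}\Theta(t)&\text{if }\gamma L_f<1\\ \Theta(t\log(1/t))&\text{if }\gamma L_f=1\\ \Theta(t^\alpha),\quad\alpha=\dfrac{\log(1/\gamma)}{\log L_f}<1&\text{if }\gamma L_f>1\end{cases}\tag{12}$$

*Proof:* We have $\omega(t)\le C\min\{1,t\}$, and $\min\{1,\cdot\}$ is subadditive on $[0,\infty)$. So, the $k$th term of (8) is at most $C\gamma^k\sum_{m=0}^k\min\{1,L_f^m\delta\}$. Exchanging the two sums gives (11).

Let $0<t<1$. If $\gamma L_f<1$, then $t\le W(t)\le t/(1-\gamma L_f)$. Otherwise $L_f>1$, and we take the integer $n$ with $1\le L_f^nt<L_f$. Then:

$$W(t)=t\sum_{k=0}^{n-1}(\gamma L_f)^k+\frac{\gamma^n}{1-\gamma}$$

Writing $\gamma=L_f^{-\alpha}$, we get $\gamma t^\alpha<\gamma^n\le t^\alpha$. If $\gamma L_f=1$, then $\alpha=1$ and the first term equals $nt=\Theta(t\log(1/t))$. If $\gamma L_f>1$, the first term lies between $0$ and $L_f\gamma^n/(\gamma L_f-1)$. This proves (12). □

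In particular, when $\gamma L_f<1$ the error is $\mathrm O(\delta_x)+\mathrm O(\delta_u)$ with constants that depend only on the MDP and $\nu$.

## 6 Example: saturated linear system

This section shows that none of the three rates can be improved. Take $X=U=[0,1]$, any $L\ge0$, and:

$$f(x,u)=\min\{1,L(x+u)\},\qquad\rho(x,u)=-\min\{1,x+u\}$$

Assumption 1 holds with $L_f=L$ and $L_\rho=1$. In both arguments, $f$ is non-decreasing and $\rho$ is non-increasing, so it is optimal to always apply the zero action. Summing the rewards gives:

$$Q^*(x,u)=-W(x+u)\qquad\text{whenever }x+u\le1$$

Let $h$ be the reciprocal of a positive integer. Place the cores and the discrete actions at $0,h,2h,\dots,1$, and use the triangular MFs $\phi_i(x)=\max\{0,1-|x-x_i|/h\}$. All the requirements of [5] hold, with $\delta_x=\delta_u=h/2$, $\nu=\kappa=2$, and $L_\phi=1/h$.

The actions $0$ and $h/3$ have the same nearest discrete action, so $\widehat Q(0,0)=\widehat Q(0,h/3)$. On the other hand, $Q^*(0,0)-Q^*(0,h/3)=W(h/3)$. Together with (11), this gives:

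$$\frac12\,W(h/3)\le\|\widehat Q-Q^*\|_\infty\le\frac{2}{1-\gamma}\,W(3h/2)$$

The error therefore has exactly the order given in (12), for every $\gamma$ and $L$. For instance, if $\gamma=1/2$ and $L=4$, the error is $\Theta(\sqrt h)$, whereas $\delta_x+\delta_u=h$. A linear rate with resolution-independent constants is thus impossible under the hypotheses of [5].

When $\gamma L>1$, the state approximation alone already causes this loss. Restrict the actions to $U=\{0\}$, so that $\delta_u=0$, and consider the linear functional:

$$\Lambda(g)=g(h/L)-(1-1/L)\,g(0)-g(h)/L$$

It satisfies $|\Lambda(g)|\le2\|g\|_\infty$, and it vanishes on $\widehat Q(\cdot,0)$, which is affine on $[0,h]$. Using $W(0)=0$ and $W(h/L)=h/L+\gamma W(h)$, we obtain:

$$2\|\widehat Q-Q^*\|_\infty\ge\Lambda(W)\ge(\gamma-1/L)\,W(h)=\Theta(h^\alpha)$$

## 7 Conclusions and future work

The consistency theorem for fuzzy Q-iteration follows from the recursion (7). Applying it once gives the linear bound of [5]. Iterating it gives consistency, for which the MFs only have to be non-negative, normalized, and local. The resulting rates are sharp, and a linear rate with resolution-independent constants is guaranteed exactly when $\gamma L_f<1$.

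These rates describe the worst case, since they use one Lipschitz constant for the whole state space. It would be useful to find a version of (7) that involves only the expansion along near-optimal trajectories, as this could guide the placement of the cores.
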